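# How Many Fixed Weight Functions Is an Estimated One Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *weighted generalised covariance measure* (WGCM) tests conditional independence either with one estimated weight function or with a maximum over $K$ fixed ones. We determine the best separation rate that the second variant can attain, over all choices of the weights. If the conditional covariance is $s$-Hölder in $d$ dimensions and $s>d/4$, this rate is
$$\max\{K^{-s/d},\ (n\log 2K)^{-s/(2s+d)},\ n^{-2s/(4s+d)}\}$$
for every $K$. One estimated weight attains the last term. To match it, $\log K$ of order $n^{d/(4s+d)}$ is necessary and sufficient. We prove that suitable deterministic weights keep the correct level in this range. For these weights, the tolerated product of the regression errors grows with $K$, at the best possible rate $\sqrt{\log(K)/n}$.

## 1. Introduction

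If $X$ and $Y$ are conditionally independent given $Z$, then $h(Z)=\operatorname{Cov}(X,Y|Z)$ vanishes. For binary $X$ and $Y$, the converse holds as well. The generalised covariance measure of Shah and Peters (2020) uses products of regression residuals to test $\mathbb E[h(Z)]=0$.

Scheidegger, Hörrmann and Bühlmann (2022) test $\mathbb E[h(Z)w(Z)]=0$ instead. Their method WGCM.est learns $w$ on part of the sample. Their method WGCM.fix takes the largest of the statistics belonging to $K$ fixed weight functions. They leave the best choice of these functions open, and caution that a large $K$ may cost power. The earlier work relevant to this choice falls into three groups.

**Minimax rates and optimised weights:** The classical $L_2$ rate for detecting a smooth signal is $n^{-2s/(4s+d)}$ (Ingster and Suslina, 2003). Neykov et al. (2021) obtain rates of this kind for conditional independence, and Lundborg et al. (2024) attain them with one estimated projection. Shi and Shah (2026) identify a locally optimal single weight for time series.

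**Maximum-type tests:** The level guarantee for WGCM.fix builds on Chernozhukov et al. (2013) and requires $\log^7K=o(n)$. Chernozhukov et al. (2022) reduce the exponent in the underlying Gaussian approximation to 5. Kock and Preinerstorfer (2024) compare the maximum with other norms of a given family of moments.

**Polytopes:** Nazarov (2003) uses random polytopes to construct convex sets of large Gaussian perimeter. Building on this, De et al. (2023) show that $\exp(\Theta(\sqrt m))$ half-spaces are necessary and sufficient to approximate the ball of Gaussian measure $1/2$ in $\mathbb R^m$. On the discrete cube, Kane (2014) bounds the noise sensitivity of polytopes, and O'Donnell et al. (2022) prove a Littlewood–Offord inequality for them.

### 1.1 Our Contribution

We ask how many fixed weight functions are needed to match one estimated weight function. To answer this, we optimise WGCM.fix over its weights for each $K$. Put
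$$m_*=\min\{K,\ (n\log 2K)^{d/(2s+d)},\ n^{2d/(4s+d)}\},\qquad r_{n,K}=m_*^{-s/d}.$$
Our results are as follows.

- No choice of $K$ weights detects all smooth alternatives of size $o(r_{n,K})$. This holds even for binary variables with known regression functions (Theorem 1).
- Suitable deterministic weights attain $r_{n,K}$ with the original critical value of WGCM.fix (Theorem 3 and Corollary 4).
- Their asymptotic level is exact for $\log K$ up to almost $\sqrt n$, provided that the product of the regression errors is $o(\sqrt{\log(K)/n})$. This tolerance is optimal (Theorem 2).

The closest result is that of De et al. (2023). In a Gaussian model, it says that imitating a chi-squared test with $m$ degrees of freedom takes $\exp(\Theta(\sqrt m))$ linear tests. The idea of using random facets comes from their work and from Nazarov's.

Two further ingredients are needed here. The lower bound has to cover weights for which no Gaussian approximation holds, and we derive it from a finite-sample inequality on the discrete cube (Theorem 10). The upper bound needs a single deterministic family that works for all designs, conditional variances and regression errors at once, after studentisation (Lemma 12).

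#### 1.1.1 A Concrete Example

Let $Z$ be univariate and $h$ Lipschitz. Then
$$r_{n,K}=\max\{1/K,\ (n\log 2K)^{-1/3},\ n^{-2/5}\}.$$
The rate improves quickly until $K$ is about $n^{1/3}$. Any polynomial increase beyond this point gains at most a logarithmic factor. The rate $n^{-2/5}$ of one estimated weight is reached only when $\log K$ is of order $n^{1/5}$.

### 1.2 Conventions and Notation

We observe i.i.d. copies $(x_i,y_i,z_i)$, $i=1,\dots,n$, of $(X,Y,Z)$ and write $\mathbf Z=(z_1,\dots,z_n)$. The number $K$ and the weights may depend on $n$, and $\ell=\log(2K)$.

The norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]^d$, and $|\cdot|$ is the Euclidean norm. We write $\bar\Phi=1-\Phi$ for the standard normal tail. The symbols $o_{\mathcal P}$ and $O_{\mathcal P}$ denote stochastic orders that are uniform over $P\in\mathcal P$. The constants $C,c>0$ may change between lines and depend only on the fixed parameters $\alpha,\kappa,s,L,d$ below.

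### 1.3 Outline

Section 2 states the results and Section 3 discusses their scope. All proofs are in the appendix.

## 2. The Separation Rate of the WGCM

### 2.1 Prerequisites

Fix $\kappa\ge1$. Let $\mathcal E$ consist of the distributions for which $|X|,|Y|\le1$, the variable $Z\in[0,1]^d$ has a density with values in $[1/\kappa,\kappa]$, and
$$\inf_{x,y\in[-1,1]}\mathbb E_P[(X-x)^2(Y-y)^2\,|\,Z]\ge1/\kappa\quad\text{a.s.}$$
Let $\mathcal P_0\subset\mathcal E$ be the null hypothesis of conditional independence. Under it, the displayed condition reads $\operatorname{var}(X|Z)\operatorname{var}(Y|Z)\ge1/\kappa$.

Let $\mathcal H^s(L)$ contain the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, the highest ones being $(s+1-\lceil s\rceil)$-Hölder with constant $L$. The alternatives are
$$\mathcal P(\rho)=\{P\in\mathcal E: h_P\in\mathcal H^s(L),\ \|h_P\|_2\ge\rho\}.$$

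Let $\hat f,\hat g$ be $[-1,1]$-valued estimates of $f=\mathbb E[X|Z=\cdot]$ and $g=\mathbb E[Y|Z=\cdot]$, fitted on an independent auxiliary sample. Moments are taken conditionally on that sample. Put
$$R=(X-\hat f(Z))(Y-\hat g(Z)),\qquad b=(f-\hat f)(g-\hat g).$$
Then $|R|\le4$, $\mathbb E[R|Z]=h(Z)+b(Z)$ and $\mathbb E[R^2|Z]\ge1/\kappa$.

For weights $w_1,\dots,w_K$, let $\mathbf R_k=(w_k(z_i)R_i)_{i\le n}$ and
$$U_k=\frac{\sum_iw_k(z_i)R_i}{|\mathbf R_k|},\qquad T_k=\frac{U_k}{(1-U_k^2/n)^{1/2}},\qquad S_n=\max_k|T_k|,$$
with $0/0=0$. Here $T_k$ is the WGCM statistic of $w_k$. Let $\hat\Sigma$ be the empirical correlation matrix of the $\mathbf R_k$, and let $\hat G_n$ be the quantile function of the largest absolute coordinate of an $\mathcal N(0,\hat\Sigma)$ vector. At level $\alpha\in(0,1)$, WGCM.fix rejects if $S_n>\hat G_n(1-\alpha)$.

We use two conditions.

- **(S)** There is $\gamma>0$ such that $m_*\le n^{1-\gamma}$ for large $n$.
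- **(W)** $\ell\max_k\|w_k\|_\infty^2/\|w_k\|_2^2=o(n)$.

Condition (S) holds for all $K$ if $s>d/4$. It holds for all $s>0$ if $\log K\le n^{2s/d-\eta}$ for some $\eta>0$. Condition (W) is of Lindeberg type. It is much weaker than the conditions that Scheidegger et al. (2022) impose on the weights.

### 2.2 WGCM With Arbitrary Fixed Weight Functions

Let $P_\circ\in\mathcal P_0$ be the distribution under which $X,Y,Z$ are independent, $X$ and $Y$ are uniform on $\{-1,1\}$, and $Z$ is uniform.

**Theorem 1 (WGCM.fix, lower bound).** *Assume (S), let $\rho_n=o(r_{n,K})$, and let $\hat f=f$ and $\hat g=g$. For measurable weights $w_1,\dots,w_K$, let $\mathcal R_n$ be one of the following events:*

1. *$|T_k|>c_k$ for some $k$, where the $c_k\ge0$ are arbitrary measurable functions of $\mathbf Z$;*
2. *$S_n>\hat G_n(1-\alpha)$, where the weights satisfy (W).*

*Then*
$$\inf_{P\in\mathcal P(\rho_n)}\mathbb P_P(\mathcal R_n)\le\mathbb P_{P_\circ}(\mathcal R_n)+o(1).$$

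The proof is in Appendix B. The first case places no restriction on the weights, and covers weighted Bonferroni corrections as well as exact critical values.

### 2.3 WGCM With Cell Weight Functions

Divide $[0,1]^d$ into $m$ congruent cubes $\mathcal C_1,\dots,\mathcal C_m$, called cells. Assume that $m\to\infty$ and $m\le n^{1-\gamma}$ for some $\gamma>0$.

**Method 1 (Cell weights).** Apply WGCM.fix with one of the following families.

- **(I)** $K=m$ and $w_k=\mathbb 1_{\mathcal C_k}$.
- **(II)** $K\ge n^{4000}$, $\ell=o(\sqrt m)$ and $w_k=\sum_j\omega_{kj}\mathbb 1_{\mathcal C_j}$, where $(\omega_{kj})$ is any fixed array in the set $\Omega_n$ of Lemma 12.

The set $\Omega_n$ depends only on $n,m,K,\kappa$. An array of independent standard normal variables lies in it with probability tending to one. The exponent 4000 is not optimised, because family (I) already gives the best rate for every polynomial $K$. Both families satisfy (W).

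#### 2.3.1 Level Under the Null Hypothesis

**Theorem 2 (WGCM.fix, level).**

1. *Let $\mathcal P\subset\mathcal P_0$ and assume $n\|b\|_2^2=o_{\mathcal P}(\ell)$. For both families of Method 1,*
$$\sup_{P\in\mathcal P}\big|\mathbb P_P(S_n>\hat G_n(1-\alpha))-\alpha\big|\to0.$$
2. *Let any weights satisfying (W) be given, and let $nB_n^2/\ell\to\infty$. Under $P_\circ$, there are $\hat f,\hat g$ with $\|b\|_2\le B_n$ for which WGCM.fix rejects with probability tending to one.*

**Remark.** Scheidegger et al. (2022) require the product of the two mean squared errors to be $o(n^{-1}\log^{-2}K)$, which becomes stricter as $K$ grows. For Method 1, it suffices that $\|\hat f-f\|_4^2\|\hat g-g\|_4^2=o_{\mathcal P}(n^{-1}\log K)$, which becomes milder. The two results are not nested, since theirs uses empirical $L_2$ errors and needs no auxiliary sample.

#### 2.3.2 Power

Define
$$\Delta_n=\frac{n\sum_{j=1}^m\mathbb E_P[R\,\mathbb 1_{\mathcal C_j}(Z)]^2}{\mathbb E_P[R^2]}.$$

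**Theorem 3 (WGCM.fix, power).** *Let $P_n\in\mathcal E$ and assume $\ell\Delta_n\to\theta\in[0,\infty]$ in probability. For family (II),*
$$\liminf_{n\to\infty}\mathbb P_{P_n}(S_n>\hat G_n(1-\alpha))\ge1-(1-\alpha)^{\exp(\theta)}.$$
*If $\theta=\infty$, the power tends to one for both families.*

Informally, family (II) does not need any weight that resembles $h$. The alternative inflates the variance of the statistics across $k$ by a factor $1+\Delta_n$. This multiplies the expected number of exceedances of the critical value by about $K^{\Delta_n}$.

**Corollary 4 (WGCM.fix, upper bound).** *Assume (S), and let $\rho_n\le1$ with $\rho_n/r_{n,K}\to\infty$. There are $K'\le K$ deterministic weights satisfying (W), with $K'\to\infty$, that have the following property. On every class $\mathcal P\subset\mathcal E$ with $n\|b\|_2^2=o_{\mathcal P}(\log K')$, the rejection probability of WGCM.fix tends uniformly to $\alpha$ on $\mathcal P\cap\mathcal P_0$ and to $1$ on $\mathcal P\cap\mathcal P(\rho_n)$.*

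With known regression functions, one can take $\mathcal P=\mathcal E$. Together with Theorem 1, this identifies $r_{n,K}$ as the optimal rate. The proofs for this subsection are in Appendix C.

### 2.4 WGCM With an Estimated Weight Function

On a second sample of size $n$, let $V_j'$ be the sum of the residual products in $\mathcal C_j$. Put $\hat w=\sum_jV_j'\mathbb 1_{\mathcal C_j}$. We use this histogram itself as the weight, without taking its sign.

**Proposition 5 (WGCM.est).** *Let $s>d/4$ and $n\|b\|_2^2=o_{\mathcal P}(1)$ for a class $\mathcal P\subset\mathcal E$. For a suitable $m\asymp n^{2d/(4s+d)}$, the WGCM statistic with weight $\hat w$ is asymptotically standard normal, uniformly on $\mathcal P\cap\mathcal P_0$. If $n^{2s/(4s+d)}\rho_n\to\infty$, it diverges in probability, uniformly on $\mathcal P\cap\mathcal P(\rho_n)$.*

This benchmark follows the sample splitting arguments of Kim and Ramdas (2024) and Lundborg et al. (2024). Appendix D gives the short proof for our model.

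For $s>d/4$, we have $r_{n,K}\asymp n^{-2s/(4s+d)}$ if and only if $\log K\gtrsim n^{d/(4s+d)}$. One estimated weight function is therefore worth $\exp(\Theta(n^{d/(4s+d)}))$ fixed ones.

## 3. Conclusion

We have found the optimal separation rate of WGCM.fix as a function of the number of weights. Polynomially many weights reach only the estimation rate $n^{-s/(2s+d)}$, improved by a logarithm. The testing rate needs stretched-exponentially many, and the test remains valid with that many.

### 3.1 Practical Issues

Family (II) is too large to compute with, and Theorem 1 shows that no polynomial-size family can replace it. For smooth alternatives separated in $L_2$, this is a reason to estimate the weight. If a moderate number of fixed weights is to be used, cell indicators at the right resolution are rate-optimal.

### 3.2 Outlook

We have not determined the rate when (S) fails, which can only happen for $s\le d/4$. Our constructions also depend on $s$ and use an auxiliary sample for the regressions. It would be useful to know the cost of removing these two restrictions.

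## Appendix A. The Critical Value

Let $G\sim\mathcal N(0,I_n)$ be independent of the data. Put $W_k=\langle G,\mathbf R_k\rangle/|\mathbf R_k|$ and $\bar U=\max_k|U_k|$. Let $H_n$ be the quantile function of $\max_k|W_k|$ given the data, and let $u^*=H_n(1-\alpha)$.

**Lemma 6.** *Let $\ell^2\log n=o(n)$. There are deterministic $e_n=o(\ell^{-1/2})$ such that for large $n$, whenever all $\mathbf R_k$ are nonzero,*
$$\bar U>u^*+e_n\ \Longrightarrow\ S_n>\hat G_n(1-\alpha)\ \Longrightarrow\ \bar U>u^*-e_n.$$

*Proof.* By the union bound, $u^*$ and $\hat G_n(1-\alpha)$ are at most $C\sqrt\ell$. Since $S_n\ge\bar U$, we may assume $\bar U\le C\sqrt\ell$. Then $S_n-\bar U\le C\ell^{3/2}/n$.

Let $\bar G=n^{-1}\sum_iG_i$. The variables $(W_k-U_k\bar G)/(1-U_k^2/n)^{1/2}$ have conditional law $\mathcal N(0,\hat\Sigma)$. Also, $|\bar G|\le\sqrt{2\log(n)/n}$ with probability at least $1-2/n$. With $\delta=C\sqrt{\ell\log(n)/n}$, it follows that
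$$H_n(1-\alpha-2/n)-\delta\le\hat G_n(1-\alpha)\le(1+C\ell/n)\big(H_n(1-\alpha+2/n)+\delta\big).$$
The variable $\max_k|W_k|$ is 1-Lipschitz in $G$. By the Gaussian isoperimetric inequality, $H_n\circ\Phi$ is 1-Lipschitz, so $H_n(1-\alpha\pm2/n)=u^*+O(1/n)$. We can take $e_n=C\sqrt{\ell\log(n)/n}$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Results on Unions of Half-Spaces

In B.1 and B.2, all constants are absolute, $J\ge2$, $\ell=\log J$ and
$$B=\bigcup_{k\le J}\{x\in\{-1,1\}^n:\langle v_k,x\rangle>t_k\}.$$

**Lemma 7 (Kane, 2014, Corollary 4).** *Let $x$ be uniform on $\{-1,1\}^n$. Obtain $x'$ by flipping each coordinate independently with probability $\varepsilon$. Then $\mathbb P(\mathbb 1_B(x)\ne\mathbb 1_B(x'))\le C\sqrt{\varepsilon\ell}$.*

For $\delta>0$, put $\Psi(v,\delta)=\sum_i\min(1,v_i^2/\delta^2)$. Let $\Psi(v,0)$ be the number of nonzero entries of $v$. Given $\delta_k\ge0$, the *head* of $v_k$ is $H_k=\{i:|v_{ki}|>\delta_k\}$. Let $\bar v_k$ be $v_k$ with the head entries set to zero, and let $B^+$ be $B$ with $t_k-\delta_k$ in place of $t_k$.

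The next lemma is a Kolmogorov–Rogozin form of the inequality of O'Donnell et al. (2022).

**Lemma 8.** *Let $M>0$ and assume $\Psi(v_k,\delta_k)\ge M$ whenever $\delta_k>0$. For uniform $x$, we have $\mathbb P(x\in B^+\setminus B)\le C\sqrt{\ell/M}$.*

*Proof.* We may assume that $M/\ell$ is large. By increasing the positive $\delta_k$, we may assume that they satisfy
$$\Psi(v_k,\delta_k)=|H_k|+|\bar v_k|^2/\delta_k^2=M.$$
The bound will not depend on the $t_k$. It therefore suffices to lower the thresholds by $\delta_k/64$ and to apply the result 64 times.

Call $x$ *typical* if, for every $k$ with $\delta_k>0$:

- $|\langle\bar v_k,x\rangle|\le M\delta_k/128$;
- if $|H_k|\ge M/2$, then $v_{ki}x_i<0$ for at least $M/8$ indices $i\in H_k$.

By Hoeffding's inequality, $x$ is atypical with probability at most $3Je^{-cM}\le C\sqrt{\ell/M}$.

Fix a typical $x\notin B$ with $\langle v_k,x\rangle>t_k-\delta_k/64$ for some $k$. Then $\delta_k>0$, and we rescale to $\delta_k=1$. Obtain $x'$ by flipping each coordinate with probability $1/M$. Then
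$$\langle\bar v_k,x'-x\rangle\ge\zeta-1/64,$$
where $\zeta$ is the centred version of the left-hand side. It is independent of the flips in the head, and
$$\mathbb E\zeta^2=4|\bar v_k|^2M^{-1}(1-M^{-1}),\qquad\mathbb E\zeta^4\le64.$$

Suppose $|H_k|\ge M/2$. With probability at least $1/32$, exactly one head coordinate flips and this increases $\langle v_k,x\rangle$ by more than 2. Since $\mathbb E\zeta^2\le2$, Cantelli's inequality gives $\mathbb P(\zeta>-1)\ge1/3$.

Suppose $|H_k|<M/2$. With probability at least $1/4$, no head coordinate flips. Now $\mathbb E\zeta^2\in[1,4]$, so Hölder's inequality gives $\mathbb E\zeta_+=\mathbb E|\zeta|/2\ge1/16$. By Cauchy–Schwarz, $\mathbb P(\zeta\ge1/32)\ge64^{-2}$.

In both cases, $\mathbb P(x'\in B|x)\ge c$. Lemma 7 with $\varepsilon=1/M$ completes the proof. ∎

**Lemma 9.** *In the setting of Lemma 8, assume also $\Psi(v_k,\delta_k)\le4M$ for all $k$. Let $x,y$ be random points of $\{-1,1\}^n$, with $y$ uniform. Suppose that for all $i$ and $v$,*
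$$\mathbb P(x_i\ne y_i|x)\le\tau,\qquad\operatorname{var}(\langle v,y\rangle|x)\le\tau|v|^2.$$
*Put $\beta_k(x)=\mathbb E[\langle\bar v_k,x-y\rangle|x]$. Then*
$$\mathbb P(x\in B)\le\mathbb P(y\in B)+C\big(\sqrt{\ell/M}+\tau M\big)+\mathbb P\big(|\beta_k(x)|>\delta_k/2\text{ for some }k\big).$$

*Proof.* Fix $x\in B$ with $|\beta_k(x)|\le\delta_k/2$ for all $k$, and choose $k$ with $\langle v_k,x\rangle>t_k$. If $y\notin B^+$, then one of two events occurs.

The first is that $x$ and $y$ differ on $H_k$. It has conditional probability at most $4\tau M$. The second is that $\delta_k>0$ and $\langle\bar v_k,x-y\rangle>\delta_k$. Since $|\bar v_k|^2\le4M\delta_k^2$, Chebyshev's inequality bounds its conditional probability by $16\tau M$. Now apply Lemma 8 to $y$. ∎

### B.2 A More General Result

**Theorem 10.** *Partition $\{1,\dots,n\}$ into blocks $I_j$ of size at most $N$, and let $0\le a_i\le\rho\le1$. Draw independent uniform signs $\sigma_j$. Given these, draw independent $x_i\in\{-1,1\}$ with mean $\sigma_ja_i$ for $i\in I_j$. For every union $B$ of $J\ge2$ half-spaces,*
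$$\mathbb P(x\in B)\le2^{-n}|B|+C(N\rho^2\log J)^{1/3}.$$

*Proof.* Put $\tau=N\rho^2$, $\varepsilon=(\tau\ell)^{1/3}$ and $M=\ell/\varepsilon^2$, so that $\tau M=\varepsilon$. We may assume that $\varepsilon$ is small, and hence $\rho\le1/2$ and $\tau\le1$. If $\Psi(v_k,0)\le M$, set $\delta_k=0$. Otherwise, choose $\delta_k>0$ with $\Psi(v_k,\delta_k)=M$.

*The coupling.* Let $D$ contain each $i$ independently with probability $a_i$. Set $x_i=\sigma_j$ for $i\in D\cap I_j$, and let the other $x_i$ be independent uniform signs. Then $x$ has the required law.

Let $D^*$ be the union of those sets $D\cap I_j$ that have at least two elements. Obtain $y$ from $x$ by drawing fresh uniform signs on $D^*$. Given $D$, each $\sigma_j$ appears at most once in $y$, so $y$ is uniform.

Given $(x,\sigma)$, the events $\{i\in D\}$ are independent. For $i\in I_j$, their probabilities are $\bar a_i\mathbb 1\{x_i=\sigma_j\}$, where $\bar a_i=2a_i/(1+a_i)\le2\rho$. Hence
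$$\pi_i(x):=\mathbb P(i\in D^*|x)=\mathbb P(\sigma_j=x_i|x)\,\bar a_i\Big(1-\prod_{l\in I_j\setminus\{i\}:\,x_l=x_i}(1-\bar a_l)\Big)\le4\tau.\tag{1}$$
Moreover, $\mathbb P(i,l\in D^*|x)\le4\rho^2$ for $i\ne l$, and the blocks are independent given $x$. Therefore
$$\operatorname{var}(\langle v,y\rangle|x)\le4\sum_j\mathbb E\Big[\Big(\sum_{i\in D^*\cap I_j}|v_i|\Big)^2\Big|x\Big]\le32\tau|v|^2.$$

*The drift.* Fix $k$ and write $v=\bar v_k$. We have $\beta_k(x)=\sum_iv_ix_i\pi_i(x)$. Its mean is zero, since $\mathbb Ex=\mathbb Ey=0$.

Flipping $x_l$ for some $l\in I_j$ changes the posterior log-odds of $\sigma_j$ by at most $5\rho$. For $i\in I_j\setminus\{l\}$, it thus changes the first and the last factor in (1) by at most $2\rho$ each. So it changes $\beta_k$ by at most
$$d_l=8\tau|v_l|+8\rho^2\sum_{i\in I_j}|v_i|,\qquad\text{and}\qquad\sum_ld_l^2\le256\tau^2|v|^2.$$
Changing $\sigma_j$ changes $\mathbb E[\beta_k|\sigma]$ by at most $\rho\sum_{l\in I_j}d_l\le(\sum_{l\in I_j}d_l^2)^{1/2}$.

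Apply the bounded differences inequality first to $x$ given $\sigma$, and then to $\sigma$. Since $|v|^2\le M\delta_k^2$, we obtain
$$\mathbb P(|\beta_k|>\delta_k/2)\le4\exp\big(-c/(\tau^2M)\big)=4\exp(-c\ell/\varepsilon^4).$$
The sum over $k$ is at most $C\varepsilon$. Lemma 9, applied with $32\tau$, gives the claim. ∎

### B.3 Proof of Theorem 1

For $|h|\le1/2$, let $P_h$ have uniform $Z$ and
$$\mathbb P(X=x,Y=y|Z)=(1+xy\,h(Z))/4,\qquad x,y\in\{-1,1\}.$$
Then $f=g=0$ and the conditional covariance is $h$. Also $P_h\in\mathcal E$, because $(1+x^2)(1+y^2)+4xyh\ge1$ for all $x,y\in[-1,1]$.

The $R_i$ are now signs, so $|\mathbf R_k|=|v_k|$ for $v_k=(w_k(z_i))_{i\le n}$. Given $\mathbf Z$, an event as in case 1 is thus a union of $J=2K$ half-spaces in $(R_i)_{i\le n}$, with normals $\pm v_k$.

By increasing $\rho=\rho_n$, we may assume $\rho\ge r_{n,K}/\log n$. Take $m=\lfloor c\rho^{-1/s}\rfloor^d$ cells. Then $m/m_*\to\infty$ and, for large $n$, $m\le n^{1-\gamma/2}$.

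Let $\psi\ge0$ be smooth and compactly supported in $(0,1)^d$, with $\int\psi=2$. Let $\psi_j$ be its copy of the same height on $\mathcal C_j$. For $\sigma\in[-1,1]^m$, put $h_\sigma=\rho\sum_j\sigma_j\psi_j$. If $c$ is small, then $h_\sigma\in\mathcal H^s(L)$. If at least half of the $\sigma_j$ equal $\pm1$, then $\|h_\sigma\|_2\ge\|h_\sigma\|_1\ge\rho$, so $P_{h_\sigma}\in\mathcal P(\rho)$ for large $n$.

By passing to subsequences, we may assume that the same term defines $m_*$ for all $n$. We first treat case 1.

*The third term.* Draw $\sigma,\sigma'$ independently and uniformly from $\{-1,1\}^m$. The likelihood ratio of the resulting mixture with respect to $P_\circ^{\otimes n}$ has second moment
$$\mathbb E\Big(1+\int h_\sigma h_{\sigma'}\Big)^n\le\exp(Cn^2\rho^4/m)\to1.$$
This classical argument (Ingster and Suslina, 2003) proves the claim for every test, and so also for case 2.

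*The second term.* Use the same mixture. With probability tending to one, every cell contains at most $N=2n/m$ observations. Apply Theorem 10 given $\mathbf Z$, and note that $N\rho^2\ell\asymp n\ell\rho^{2+d/s}\to0$.

*The first term.* Here $m\ge2K$ eventually, and $\varepsilon=(\rho\ell)^{1/3}\to0$. Let $M=\ell/\varepsilon^2$. If $n\operatorname{Leb}(w_k\ne0)\le2M$, set $\delta_k=0$. Otherwise, choose $\delta_k>0$ with $n\int\min(1,w_k^2/\delta_k^2)=2M$. By Chernoff's inequality, the conditions on $\Psi$ in Lemma 9 hold with probability at least $1-2Ke^{-cM}\to1$.

Let $\bar w_k=w_k\mathbb 1\{|w_k|\le\delta_k\}$. Choose an extreme point $\sigma$ of the polytope
$$\Big\{\sigma\in[-1,1]^m:\int\bar w_kh_\sigma=0\text{ for all }k\le K\Big\}.$$
At least $m-K\ge m/2$ of its coordinates equal $\pm1$.

Write $h=h_\sigma$ and let $x=(R_i)_{i\le n}$ under $P_h$. Obtain $y$ by flipping each $x_i$ independently with probability
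$$\pi_i=\frac{|h(z_i)|}{1+|h(z_i)|}\mathbb 1\{x_ih(z_i)>0\}.$$
Given $\mathbf Z$, the vector $y$ is uniform, and Lemma 9 applies with $\tau=C\rho$, so that $\tau M=C\varepsilon$.

The drift is $\beta_k=2\sum_i\bar w_k(z_i)x_i\pi_i$. Its summands are i.i.d., have mean $\int\bar w_kh=0$ and are bounded by $C\rho\delta_k$. Its variance is at most $C\rho^2M\delta_k^2\le C\rho\delta_k^2$. By Bernstein's inequality, the last term in Lemma 9 has expectation at most $2Ke^{-c/\rho}\to0$. This finishes case 1.

*Case 2.* It remains to consider the first two terms. For the first, $K\le n$. For the second, $\ell^2\le m_*$. So Lemma 6 applies to both.

The conditional covariance of $(W_k)$ depends only on $\mathbf Z$, and hence so does $u^*$. Case 1 therefore applies to $\{\bar U>u^*-e_n\}$, and it suffices to show
$$\mathbb P_{P_\circ}(u^*-e_n<\bar U\le u^*+e_n)\to0.\tag{2}$$
By (W) and Chernoff's inequality, $|v_k|^2\ge n\|w_k\|_2^2/2$ for all $k$ with probability tending to one. Put
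$$M=\min\Big\{(2e_n)^{-2},\ \min_k\frac{n\|w_k\|_2^2}{2\|w_k\|_\infty^2}\Big\},\qquad\delta_k=|v_k|/\sqrt M.$$
On that event, $\Psi(v_k,\delta_k)=M$ and $\delta_k\ge2e_n|v_k|$. Since $M/\ell\to\infty$, Lemma 8 gives (2). ∎

## Appendix C. Proofs of Section 2.3

For fixed $\lambda>0$, define $u_\lambda$ by $2K\bar\Phi(u_\lambda)=\lambda$. Then $u_\lambda\sim\sqrt{2\ell}$, and $u_\lambda\le\sqrt{2\ell}$ eventually. For fixed $\lambda<\lambda'$, the difference $u_\lambda-u_{\lambda'}$ is of exact order $\ell^{-1/2}$.

### C.1 Construction of Family (II)

Let $m$ and $K$ be as in family (II). Put $\Lambda=64\kappa^2$ and $\mathcal X=([-n,n]\times[1/\Lambda,\Lambda])^m$. For $x=(a_j,q_j)_{j\le m}\in\mathcal X$ and $\omega\ne0$, define
$$U_\omega(x)=\frac{\langle\omega,a\rangle}{(\sum_j\omega_j^2q_j)^{1/2}},\qquad\Gamma(x)=\frac{|a|^2}{\sum_jq_j}.$$

**Lemma 11.** *Let $\omega\sim\mathcal N(0,I_m)$. Uniformly over $0\le u\le2\sqrt\ell$ and $x\in\mathcal X$ with $\Gamma(x)\ge1/2$,*
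$$\mathbb P(|U_\omega(x)|>u)=(1+o(1))\,2\bar\Phi\big(u/\sqrt{\Gamma(x)}\big).$$

*Proof.* Let $A$ be diagonal with entries $q_j/\sum_lq_l\le\Lambda^2/m$. Put $e=a/|a|$ and $t=u/\sqrt\Gamma$. Write $\omega=\zeta e+\omega'$ with $\omega'\perp e$. The event in question is $\{\zeta^2>t^2\omega^TA\omega\}$.

Since $2|\zeta e^TA\omega'|\le\zeta^2/m+m(e^TA\omega')^2$, we have
$$|\omega^TA\omega-1|\le\eta+(1+\Lambda^2)\zeta^2/m,\qquad\eta=|\omega'^TA\omega'-1|+m(e^TA\omega')^2.$$
The variable $\eta$ is independent of $\zeta$. The Gaussian quadratic form $\omega'^TA\omega'$ has mean $1+O(1/m)$ and eigenvalues $O(1/m)$, and $e^TA\omega'$ has variance $O(m^{-2})$. Hence $\mathbb E\exp(c\sqrt m\,\eta)\le2$.

Put $\iota=(1+\Lambda^2)t^2/m$. Our event lies between two events of the form $\{\zeta^2>t^2y\}$, where $y\ge0$ is a function of $\eta$ with $|y-1|\le2(\eta+\iota)$. The normal hazard rate at $z\ge0$ is at most $1+z$, which implies
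$$|\log\bar\Phi(t\sqrt y)-\log\bar\Phi(t)|\le(t+t^2)|y-1|.$$
The ratio of our probability to $2\bar\Phi(t)$ thus lies between the two numbers $\mathbb E\exp(\pm2(t+t^2)(\eta+\iota))$. Both tend to one, because $t^2\le8\ell=o(\sqrt m)$. ∎

Call $\omega$ *regular* if $\max_j\omega_j^2\le6\ell$ and $|\omega|^2\ge m/2$. A standard Gaussian vector is regular with probability $1-o(1/K)$.

A *product law* on $\mathcal X$ is one under which the $m$ pairs $(a_j,q_j)$ are independent. Given such a law $\mu$ and $\lambda>0$, call $\omega$ *light* if
$$\mu(|U_\omega|>u_\lambda-1)\le K^{-3/4}.$$

**Lemma 12.** *There are sets $\Omega_n$ of arrays $(\omega_1,\dots,\omega_K)$, with Gaussian measure tending to one, such that every sequence of arrays in $\Omega_n$ has the following properties.*

1. *For large $n$, all $\omega_k$ are regular, and $\max_k|U_{\omega_k}(x)|>\sqrt{2\ell}$ for every $x\in\mathcal X$ with $\Gamma(x)\ge1.002$.*
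2. *Let $\lambda>0$, and let $\mu=\mu_n$ be product laws under which $\ell(\Gamma-1)\to\theta\in[0,\infty]$ in probability. If a standard Gaussian vector is light with probability $1-o(1/K)$, then*
$$\liminf_{n\to\infty}\mu\big(\max_k|U_{\omega_k}|>u_\lambda\big)\ge1-\exp(-\lambda e^\theta).$$
*If in addition all $\omega_k$ are light, the probability converges to this bound.*

*Proof.* *Discretisation.* On $\mathcal X$, we have $|\partial U_\omega/\partial a_j|\le\sqrt\Lambda$ and $\sum_j|\partial U_\omega/\partial q_j|\le\Lambda|U_\omega|\le Cn^{3/2}$. Round all coordinates to a grid in $\mathcal X$ of mesh $n^{-3}$. For large $n$, this changes every $U_\omega$, and likewise $\sqrt\Gamma$, by at most $1/n$. Each pair $(a_j,q_j)$ then takes at most $Cn^7$ values.

Let $\mathcal M$ be the set of product laws on the grid whose factors have probabilities proportional to integers in $[0,n^{10}]$. Then $\log|\mathcal M|\le Cn^8\log n$.

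Given a product law $\mu$, let $\tilde\mu$ be its image under rounding. Round the probabilities of each factor down to multiples of $n^{-10}$ and renormalise. This gives $\nu\in\mathcal M$ with $\nu\le(1+1/n)\tilde\mu$. In particular, $\nu$ and $\tilde\mu$ are within $1/n$ in total variation.

*Definition of $\Omega_n$.* Let $\nu\in\mathcal M$ and $u\in n^{-1}\mathbb Z\cap[0,2\sqrt\ell]$. Put $E(\omega)=\{|U_\omega|>u\}$ if this set has $\nu$-measure at most $2K^{-3/4}$, and $E(\omega)=\emptyset$ otherwise. Let
$$F_{\nu,u}=\nu\Big(\bigcup_kE(\omega_k)\Big).$$
Changing one $\omega_k$ changes $F_{\nu,u}$ by at most $2K^{-3/4}$. For a Gaussian array, the bounded differences inequality gives
$$\mathbb P(|F_{\nu,u}-\mathbb EF_{\nu,u}|>1/n)\le2\exp\big(-K^{1/2}/(2n^2)\big).$$

Next, let $x$ be a grid point with $\Gamma(x)\ge1.001$. By Lemma 11, $\mathbb P(|U_\omega(x)|>\sqrt{2\ell}+1)\ge K^{-1+1/2000}$ for large $n$. The probability that no $\omega_k$ exceeds this threshold at $x$ is at most $\exp(-K^{1/2000})\le e^{-n^2}$. There are at most $(Cn^7)^m$ grid points.

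Let $\Omega_n$ be the set on which all $\omega_k$ are regular and none of these exceptional events occurs. Its measure tends to one by the union bound, and assertion 1 follows.

*Assertion 2.* Let $\nu$ approximate $\mu$ as above. Choose $u^\pm\in n^{-1}\mathbb Z$ with $1/n\le\pm(u^\pm-u_\lambda)\le2/n$. At these thresholds, $E(\omega)=\{|U_\omega|>u^\pm\}$ for every light $\omega$. Since $K$ independent Gaussian vectors are all light with probability tending to one, Fubini's theorem gives
$$\mathbb EF_{\nu,u^\pm}=1-\int\big(1-\mathbb P(|U_\omega(x)|>u^\pm)\big)^K\,d\nu(x)+o(1).$$
Under $\nu$, we still have $\ell(\Gamma-1)\to\theta$. By Lemma 11 and Mills' ratio, $K\,\mathbb P(|U_\omega(x)|>u^\pm)\to\lambda e^\theta$ in $\nu$-probability. Hence $F_{\nu,u^\pm}\to1-\exp(-\lambda e^\theta)$ on $\Omega_n$.

The probability in assertion 2 is at least $F_{\nu,u^+}-1/n$. If all $\omega_k$ are light, it is also at most $F_{\nu,u^-}+1/n$. ∎

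### C.2 Proofs of Theorems 2 and 3

*Reduction.* It suffices to work along an arbitrary sequence $P_n$, and we may pass to subsequences. Put
$$p_j=\mathbb P(Z\in\mathcal C_j),\qquad\beta_j=\mathbb E[R|Z\in\mathcal C_j],\qquad v_j=\mathbb E[R^2|Z\in\mathcal C_j]\in[1/\kappa,16].$$
Let $N_j$ be the number of observations in $\mathcal C_j$. By Bernstein's inequality, $\max_j|N_j/(np_j)-1|\le n^{-\gamma/3}$ with probability tending to one.

We condition on the auxiliary sample and on cell labels satisfying this bound. After discarding events of vanishing probability, we may treat the assumptions on $b$ and $\Delta_n$ as deterministic. Put
$$\Delta=\frac{\sum_jN_j^2\beta_j^2}{\sum_jN_jv_j}=(1+o(1))\Delta_n,\qquad t_j=\beta_j\sqrt{N_j/v_j}.$$
Then $\sum_jt_j^2\asymp m\Delta$. Under the assumptions of Theorem 2, part 1,
$$\sum_jt_j^2\le Cn\|b\|_2^2=o(\ell).\tag{3}$$

Let $V_j$ and $Q_j$ be the sums of $R_i$ and $R_i^2$ over $\mathcal C_j$. By Hoeffding's inequality, with probability tending to one,
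$$\max_j|Q_j/(N_jv_j)-1|\le n^{-\gamma/3}.\tag{4}$$
On this event, $x=(V_j\sqrt{m/n},\,Q_jm/n)_{j\le m}$ lies in $\mathcal X$.

The variable $\sum_j(V_j^2-Q_j)$ is a sum of independent U-statistics. Its mean is $\sum_jN_j(N_j-1)\beta_j^2$, and its variance is at most
$$C\sum_j(N_j^2+N_j^3\beta_j^2)\le C(1+\Delta)n^2/m.$$
Therefore
$$\Gamma(x)-1=(1+o_P(1))\Delta+O_P\big(\sqrt{(1+\Delta)/m}\big).\tag{5}$$

*The critical value.* We claim that for every $\lambda>0$, uniformly over data with $x\in\mathcal X$,
$$\mathbb P\big(\max_k|W_k|>u_\lambda\,\big|\,\text{data}\big)\to1-e^{-\lambda}.$$
For family (I), this holds because the $W_k$ are independent standard normal.

For family (II), $(W_k)$ has the law of $(U_{\omega_k}(x^*))$, where $x^*=(\sqrt{q_j}G_j,q_j)_{j\le m}$ with independent standard normal $G_j$. Conditioning on $x^*\in\mathcal X$ removes vanishing probability and leaves a product law. Each $U_\omega(x^*)$ is standard normal before conditioning, so every $\omega\neq0$ is light. Also $\Gamma(x^*)=1+O_P(m^{-1/2})$. Lemma 12 with $\theta=0$ proves the claim.

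Let $\lambda_\alpha=-\log(1-\alpha)$ and fix $\lambda<\lambda_\alpha<\lambda'$. By the claim and Lemma 6, for large $n$ and $x\in\mathcal X$,
$$\bar U>u_\lambda\ \Longrightarrow\ S_n>\hat G_n(1-\alpha)\ \Longrightarrow\ \bar U>u_{\lambda'}.\tag{6}$$
It remains to study $\mathbb P(\bar U>u_\lambda)$ for each fixed $\lambda>0$.

*Family (I).* By (4) and the spacing of the $u_\lambda$, we may replace $U_j$ by $\tilde U_j=V_j/\sqrt{N_jv_j}$. These variables are independent, with means $t_j$ and variances $1-t_j^2/N_j$. Write $u=u_\lambda$ and $\pi(t)=\bar\Phi(u-t)+\bar\Phi(u+t)$, so that $\pi(0)=\lambda/m$.

We use Cramér's moderate deviation theorem (Feller, 1943). For $N$ i.i.d. variables that are uniformly bounded and have variance bounded below, it states that the standardised sum has tail $(1+o(1))\bar\Phi(z)$, uniformly for $|z|=o(N^{1/6})$. Hence
$$\mathbb P(|\tilde U_j|>u)=(1+o(1))\pi(t_j)\quad\text{uniformly over }|t_j|\le3u.$$

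Suppose (3) holds. Eventually all $|t_j|\le u/2$, and at most $u^6$ indices have $|t_j|>u^{-2}$. These contribute at most $2u^6\bar\Phi(u/2)\to0$ to $\sum_j\pi(t_j)$. Each other index contributes $(1+o(1))\lambda/m$. Thus $\mathbb P(\bar U>u_\lambda)\to1-e^{-\lambda}$.

Now suppose $\ell\Delta\to\infty$. If some $|t_j|>3u$, then $\mathbb P(|\tilde U_j|>u)\to1$ by Chebyshev's inequality. Otherwise, note that $\pi$ increases in $|t|$, and that for $|t|\le u$,
$$\pi(t)\ge\pi(0)\cosh(ut)e^{-t^2/2}\ge\pi(0)u^2t^2/16.$$
So $\sum_j\pi(t_j)\ge\lambda u^2\sum_jt_j^2/(144m)\to\infty$. In both cases, $\mathbb P(\bar U>u_\lambda)\to1$.

*Family (II).* Here $U_k=U_{\omega_k}(x)$. Let $\mu$ be the law of $x$ given $x\in\mathcal X$, which is a product law. Put
$$\sigma_\omega^2=\sum_j\omega_j^2N_jv_j,\qquad t_\omega=\sum_j\omega_jN_j\beta_j/\sigma_\omega.$$

We claim that for large $n$, every regular $\omega$ with $|t_\omega|\le\sqrt{2\ell}/10$ is light. For such $\omega$, we have $\sigma_\omega^2\ge cn$, and the weighted residual products are bounded by $C\sqrt\ell$. Recall that $\ell^2=o(n)$. Chernoff's inequality gives
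$$\mathbb P\Big(\sum_j\omega_j^2Q_j<0.98\,\sigma_\omega^2\Big)\le e^{-cn/\ell}=o(1/K).$$
Outside this event, $|U_\omega|>u_\lambda-1$ forces $\sum_j\omega_jV_j$ to deviate from its mean by at least $0.88\sqrt{2\ell}\,\sigma_\omega$. By Bernstein's inequality, this has probability at most $2e^{-0.77\ell}$, which proves the claim.

Suppose (3) holds. By Cauchy–Schwarz, $t_\omega^2\le\sum_jt_j^2=o(\ell)$, so every regular vector is light. Moreover, $\ell\Delta=o(\ell^2/m)\to0$. By (5) and Lemma 12, $\mathbb P(\bar U>u_\lambda)\to1-e^{-\lambda}$.

Now suppose $\ell\Delta\to\theta$. If $\Delta>1/400$, then (5) gives $\Gamma\ge1.002$ with probability tending to one, and the first assertion of Lemma 12 applies.

If $\Delta\le1/400$, then $\ell(\Gamma-1)\to\theta$ by (5). For Gaussian $\omega$, the numerator of $t_\omega$ is centred normal with variance $\Delta\sum_jN_jv_j$. Also $\sigma_\omega^2\ge\frac12\sum_jN_jv_j$, except with probability $e^{-cm}$. Hence
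$$\mathbb P\big(|t_\omega|>\sqrt{2\ell}/10\big)\le2e^{-2\ell}+e^{-cm}=o(1/K),$$
and the second assertion of Lemma 12 applies. In both cases, $\liminf\mathbb P(\bar U>u_\lambda)\ge1-\exp(-\lambda e^\theta)$.

Letting $\lambda,\lambda'\to\lambda_\alpha$ in (6) proves Theorem 3 and part 1 of Theorem 2.

*Theorem 2, part 2.* Put $\tau=\min(B_n,\|w_1\|_2/\|w_1\|_\infty)$. By (W), $n\tau^2/\ell\to\infty$. Let $b=\tau w_1/\|w_1\|_2$, $\hat f=\operatorname{sign}(b)\sqrt{|b|}$ and $\hat g=\sqrt{|b|}$.

Under $P_\circ$, the numerator of $U_1$ has mean $n\tau\|w_1\|_2$. Its fluctuations and the denominator are both $O_P(\sqrt n\|w_1\|_2)$. Thus $S_n/\sqrt\ell\to\infty$ in probability, whereas $\hat G_n(1-\alpha)\le C\sqrt\ell$. ∎

### C.3 Proof of Corollary 4

Let $\Pi$ denote conditional expectation given the cell, and let $\|\cdot\|_P$ be the $L_2$ norm under the law of $Z$. There is a constant integer $k_0$ such that, whenever $k_0$ divides $m^{1/d}$,
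$$\|\Pi h\|_P\ge\|h\|_P/2-Cm^{-s/d}\quad\text{for all }h\in\mathcal H^s(L).\tag{7}$$
For uniform designs, bounds of this kind appear in Arias-Castro et al. (2018).

To prove (7), group the cells into cubes of $k_0^d$ cells each. Taylor expansion on each cube gives a piecewise polynomial $\tilde h$ with $\|h-\tilde h\|_\infty\le C(k_0m^{-1/d})^s$. By equivalence of norms on polynomials, the oscillation of $\tilde h$ on a cell is at most $C/k_0$ times its root mean square on the surrounding cube. The density bounds then give $\|\tilde h-\Pi\tilde h\|_P\le\|\tilde h\|_P/2$ for large $k_0$, which implies (7).

We have $\Delta_n\ge c(n/m)\|\Pi(h+b)\|_P^2$. On $\mathcal P(\rho_n)$, it follows that
$$\Delta_n\ge cn\rho_n^2/m\quad\text{if }m^{-s/d}+\|b\|_2=o(\rho_n).\tag{8}$$

Let $A_n=\rho_n/r_{n,K}\to\infty$. Since $\rho_n\le1$, we have $m_*\to\infty$. Choose the largest $m\le m_*$ for which $m^{1/d}$ is a multiple of $k_0$. Then $m\sim m_*$, so $m^{-s/d}=o(\rho_n)$. The definition of $m_*$ gives
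$$n\rho_n^2/m\ge cA_n^2\max(1/\ell,\ 1/\sqrt m).\tag{9}$$

If $K<n^{4000}$, use family (I), so that $K'=m$. In this case $\log K'\ge c\ell$, because $m_*\ge\min(K,cn^{d/(2s+d)})$. Otherwise, use family (II) with
$$K'=\min\big\{K,\ \lfloor\exp(\sqrt m/\min(A_n,\log n))\rfloor\big\}.$$
Here $m$ is at least a positive power of $n$, so $K'\ge n^{4000}$ eventually.

In both cases, $\log K'=o(\sqrt m)$, and (9) gives $n\rho_n^2\log(K')/m\to\infty$. Consequently $\log(K')/n=o(\rho_n^2)$, and so $\|b\|_2=o_{\mathcal P}(\rho_n)$. By (8), $\Delta_n\log K'\to\infty$ in probability along every sequence in $\mathcal P\cap\mathcal P(\rho_n)$. Theorems 2 and 3 complete the proof. ∎

## Appendix D. Proof of Proposition 5

Take $m\asymp n^{2d/(4s+d)}$ with $k_0$ dividing $m^{1/d}$. By (4) and (5), $|V'|^2\asymp n(1+\Delta_n)$ with probability tending to one. Given $\hat w$, the variables $\hat w(z_i)R_i$ are i.i.d. with second moment $\sigma^2\asymp|V'|^2/m$. They are bounded by $4|V'|=o(\sqrt n\,\sigma)$.

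Under the null hypothesis, their mean is at most $C\sigma\|b\|_2=o_{\mathcal P}(\sigma/\sqrt n)$ in absolute value. Lindeberg's theorem and the weak law for their squares give asymptotic normality.

Under the alternative, their conditional mean is $\sum_jV_j'p_j\beta_j$. This has expectation $n\sum_jp_j^2\beta_j^2\asymp\Delta_n$ and variance at most $C\Delta_n/m$. By (8), $\sqrt m\,\Delta_n\to\infty$. With probability tending to one, therefore,
$$\frac{\sqrt n\sum_jV_j'p_j\beta_j}{\sigma}\ge\frac{c\sqrt m\,\Delta_n}{\sqrt{1+\Delta_n}}\to\infty.$$
The centred numerator and the denominator of the self-normalised sum are both $O_P(\sqrt n\,\sigma)$, so the statistic diverges. ∎
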